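\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\nul}{\mathbf{null}}
\newcommand{\row}{\mathbf{row}}
\newcommand{\spn}{\mathbf{span}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PV}{\mathrm{P}_{\mathbb{V}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bzero}{\boldsymbol{0}}

\begin{document}

\title{A Short Proof of the Spanning Tree Criterion for Subspace
Consensus Under a Common Basis}
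\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of Pan, Chen, Gong and
Shao for subspace consensus. The criterion concerns connected undirected
networks with positive semi-definite matrix weights whose null spaces
are spanned by subsets of one linearly independent set. It says that
consensus on a subspace $\V$ is achieved if and only if some,
equivalently every, spanning tree of the limiting constraint network is
a $\V$-spanning tree. We obtain necessity from an equilibrium that
equals one basis vector on one side of a cut and zero on the other.
Under the same assumptions, the argument shows that the iteration
defining the limiting constraint network stops after one step, and that
subspace consensus is decided by one ordinary connectivity test per
basis vector. A four-agent example shows that the criterion fails if the
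assumption on the null spaces is dropped.
\end{abstract}

\begin{IEEEkeywords}
Matrix-weighted networks, subspace consensus, limiting constraint
network, spanning trees, cuts.
\end{IEEEkeywords}

\section{Introduction}

Agents coupled through an undirected graph with positive scalar weights
reach consensus exactly when the graph is connected \cite{olfati}. With
vector states and positive semi-definite matrix weights, connectivity no
longer suffices, because an edge exerts no force on a state difference
in the null space of its weight \cite{trinh17}. The agents may then
agree in some directions and disagree in others.

One approach to this phenomenon follows paths. At equilibrium, the
difference between two agents lies in the sum of the null spaces along
any path joining them. Trinh and Ahn intersect these sums to obtain a
sufficient condition for two agents to agree, and show that it is not
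necessary \cite[Lemma~3, Example~1]{trinh25}. Pan, Chen, Gong and Shao
\cite{pan} iterate this operation and call the outcome the limiting
constraint network. Their main theorem \cite[Theorem~5]{pan}
characterizes agreement on a subspace $\V$ by the spanning trees of that
network. It is proved under an assumption announced in the paragraph
preceding it: the null spaces of the weights are spanned by subsets of
one linearly independent set.

The proof in \cite{pan}, the only earlier one known to us, first shows
that a subspace attached to a spanning tree does not depend on the tree,
and extends this to arbitrary edges by an exchange argument. For
necessity, it then assigns a subspace to each node by intersecting over
all paths from a root, compares the subspaces of adjacent nodes through
symmetric differences, and assembles an equilibrium from their bases.

\textit{Contribution Statement:} We prove the same theorem, under the
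same assumption, without any of these steps. The idea is to treat one
basis vector $\bphi$ at a time. If $\bphi$ occurs in a vector of the
limiting subspace of an edge $(i,j)$, then the edges whose weights
annihilate $\bphi$ separate $i$ from $j$. Placing $\bphi$ on the side of
$i$ and zero elsewhere gives an equilibrium, so consensus on $\V$ forces
$\bphi\perp\V$. Under the same assumption, this also gives a closed form
for the limiting constraint network. Finally, we show by example that the
assumption cannot be omitted.

Several ingredients are due to others. The description of the equilibria
is from \cite{trinh17}. The telescoping induction used for sufficiency,
and the plan of proving necessity with an equilibrium, are from
\cite{pan}. Ordinary graphs indexed by directions appear as the
eigengraphs of Tuna \cite[Corollary~1]{tuna} and as the topic consensus
graphs of Ahn et al.\ \cite{ahn}. Passing from paths to cuts is the
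simplest case of blocking duality \cite{edmonds}. All the facts we need
from these works are proved below.

Notation is fixed in \S\ref{sec:prelim}, and the problem is stated in
\S\ref{sec:problem}. The proof, its consequences and the example are in
\S\ref{sec:main}, and \S\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\nul(M)$ and $\row(M)=\nul(M)^{\perp}$ for the null space and
row space of a real matrix $M$. The orthogonal projection onto a
subspace $\V\subseteq\R^{d}$ is $\PV$, and $\be_{1},\ldots,\be_{d}$ is
the standard basis. The span of the empty set is $\{\bzero\}$.

\subsection{Matrix-Weighted Networks}

Throughout, $\G=(\mathcal{V},\E,A)$ is a connected undirected simple
graph on $\mathcal{V}=\{1,\ldots,n\}$, $n>1$. Each edge $(i,j)$ carries
a nonzero symmetric positive semi-definite weight
$A_{ij}=A_{ji}\in\R^{d\times d}$. Let $\mathcal{N}_{i}$ be the set of
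neighbors of $i$, and $\mathcal{Q}_{ij}$ the set of simple paths from
$i$ to $j$. We write $(u,v)\in q$ if $(u,v)$ is an edge of the path $q$.

A spanning tree is a \emph{$\V$-spanning tree} if the row space of each
of its weights contains $\V$. It is a \emph{positive spanning tree} if
each of its weights is positive definite, which is the case
$\V=\R^{d}$.

\section{Motivation and Problem Formulation}\label{sec:problem}

The agent states $\bx_{i}\in\R^{d}$ obey
\begin{equation}\label{eq:protocol}
\dot{\bx}_{i}=\sum_{j\in\mathcal{N}_{i}}A_{ij}(\bx_{j}-\bx_{i}),
\qquad i\in\mathcal{V}.
\end{equation}
In stacked form this reads $\dot{\bx}=-L\bx$, where $L$ is the
matrix-valued Laplacian. An \emph{equilibrium} is a vector of $\nul(L)$.

\begin{lem}[\cite{trinh17}]\label{lem:eq}
Every solution of \eqref{eq:protocol} converges to an equilibrium. A
state $\bx$ is an equilibrium if and only if
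$\bx_{i}-\bx_{j}\in\nul(A_{ij})$ for every $(i,j)\in\E$.
\end{lem}

\begin{proof}
The matrix $L$ is symmetric and, counting each edge once,
\[
\bx^{\top}L\bx=\sum_{(i,j)\in\E}
(\bx_{i}-\bx_{j})^{\top}A_{ij}(\bx_{i}-\bx_{j})\ge0.
\]
By the spectral theorem, $e^{-Lt}$ tends to the orthogonal projection
onto $\nul(L)$. The second claim follows from the display, since a
positive semi-definite form vanishes exactly on the null space of its
matrix.
\end{proof}

The next two definitions and the assumption are those of \cite{pan}.

\begin{defn}
The network achieves \emph{subspace consensus on $\V$} if
$\PV(\bx_{i}(t)-\bx_{j}(t))\to\bzero$ as $t\to\infty$, for all
$i,j\in\mathcal{V}$ and all initial states. For $\V=\R^{d}$ this is
called \emph{consensus}.
\end{defn}

\begin{defn}
For $(i,j)\in\E$, put $T^{(0)}_{ij}=\nul(A_{ij})$ and
\begin{equation}\label{eq:iteration}
T^{(l+1)}_{ij}=\bigcap_{q\in\mathcal{Q}_{ij}}\;
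\sum_{(u,v)\in q}T^{(l)}_{uv},
\qquad
T^{*}_{ij}=\bigcap_{l\ge0}T^{(l)}_{ij}.
\end{equation}
The \emph{limiting constraint network} $\G^{*}=(\mathcal{V},\E,A^{*})$
is the same graph with weights satisfying $\nul(A^{*}_{ij})=T^{*}_{ij}$.
\end{defn}

An edge is itself a path, so the subspaces $T^{(l)}_{ij}$ decrease with
$l$. They are therefore eventually constant, and $T^{*}_{ij}$ is their
limit, as in \cite{pan}. Note that a spanning tree of $\G^{*}$ is a
$\V$-spanning tree exactly when $T^{*}_{ij}\perp\V$ on each of its
edges.

\begin{assum}[Common basis]\label{as:basis}
There is a linearly independent set
$\Phi=\{\bphi_{1},\ldots,\bphi_{m}\}\subseteq\R^{d}$ such that each
$\nul(A_{ij})$, $(i,j)\in\E$, is spanned by a subset of $\Phi$.
\end{assum}

The set $\Phi$ need not be orthogonal, and it need not be related to
$\V$ in any way. The problem is to decide subspace consensus on $\V$
from the spanning trees of $\G^{*}$.

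\section{Main Results}\label{sec:main}

For $1\le k\le m$, let $\G_{k}$ be the graph obtained from $\G$ by
deleting every edge $(u,v)$ with $\bphi_{k}\in\nul(A_{uv})$.

\begin{thm}[{\cite[Theorem~5]{pan}}]\label{thm:main}
Let Assumption~\ref{as:basis} hold, and let $\V$ be any subspace of
$\R^{d}$. The following are equivalent.
\begin{enumerate}
\item The network \eqref{eq:protocol} achieves subspace consensus on
$\V$.
\item $\G^{*}$ has a $\V$-spanning tree.
\item Every spanning tree of $\G^{*}$ is a $\V$-spanning tree.
\end{enumerate}
\end{thm}

\begin{proof}
$1\Longrightarrow3$: We show that $T^{*}_{ij}\perp\V$ for every edge
$(i,j)$. Let $\bw\in T^{*}_{ij}\subseteq\nul(A_{ij})$ and write
$\bw=\sum_{k}c_{k}\bphi_{k}$. It suffices to prove $\bphi_{k}\perp\V$
whenever $c_{k}\ne0$, so fix such a $k$.

If a path $q$ joined $i$ to $j$ in $\G_{k}$, then
\eqref{eq:iteration} and Assumption~\ref{as:basis} would give
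\begin{equation}\label{eq:path}
\bw\in T^{(1)}_{ij}\subseteq\sum_{(u,v)\in q}\nul(A_{uv})
\subseteq\spn\bigl(\Phi\setminus\{\bphi_{k}\}\bigr),
\end{equation}
contrary to $c_{k}\ne0$. Hence the component $\mathcal{C}$ of $i$ in
$\G_{k}$ does not contain $j$. Set
\begin{equation}\label{eq:cut}
\bx_{v}=\bphi_{k}\ \text{ for }v\in\mathcal{C},\qquad
\bx_{v}=\bzero\ \text{ for }v\notin\mathcal{C}.
\end{equation}
An edge of $\G$ with exactly one end in $\mathcal{C}$ is a deleted edge,
so its weight annihilates the difference $\pm\bphi_{k}$ across it.
Across every other edge the difference is zero. Thus $\bx$ is an
equilibrium, and statement 1 for the constant solution $\bx$ gives
$\PV\bphi_{k}=\PV(\bx_{i}-\bx_{j})=\bzero$.

$3\Longrightarrow2$: A connected graph has a spanning tree.

$2\Longrightarrow1$: Let $\bx$ be any equilibrium. By
Lemma~\ref{lem:eq}, $\bx_{i}-\bx_{j}\in T^{(0)}_{ij}$ on every edge. If
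$\bx_{u}-\bx_{v}\in T^{(l)}_{uv}$ on every edge, then summing these
differences along each path from $i$ to $j$ gives
$\bx_{i}-\bx_{j}\in T^{(l+1)}_{ij}$. By induction,
\begin{equation}\label{eq:telescope}
\bx_{i}-\bx_{j}\in T^{*}_{ij}\qquad\text{for all }(i,j)\in\E.
\end{equation}
So $\PV\bx_{i}=\PV\bx_{j}$ on the edges of a $\V$-spanning tree of
$\G^{*}$, and hence for all $i,j$. Since every solution converges to an
equilibrium, statement 1 follows.
\end{proof}

Taking $\V=\R^{d}$ gives the consensus criterion of \cite{pan}.

\begin{cor}[{\cite[Theorem~6]{pan}}]
Under Assumption~\ref{as:basis}, the network achieves consensus if and
only if some, equivalently every, spanning tree of $\G^{*}$ is positive.
\end{cor}

The proof also identifies $\G^{*}$, so that under
Assumption~\ref{as:basis} no paths need to be enumerated.

\begin{cor}\label{cor:explicit}
Under Assumption~\ref{as:basis}, every edge $(i,j)$ satisfies
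$T^{*}_{ij}=T^{(1)}_{ij}=B_{ij}$, where
\[
B_{ij}=\spn\{\bphi_{k}\mid\text{no path of $\G_{k}$ joins $i$ to $j$}\}.
\]
Moreover, the network achieves subspace consensus on $\V$ if and only if
$\bphi_{k}\perp\V$ for every $k$ such that $\G_{k}$ is disconnected.
\end{cor}

\begin{proof}
The argument at \eqref{eq:path} applies to every $\bw\in T^{(1)}_{ij}$
and shows $T^{(1)}_{ij}\subseteq B_{ij}$. Each generator $\bphi_{k}$ of
$B_{ij}$ equals $\bx_{i}-\bx_{j}$ for the equilibrium \eqref{eq:cut}, so
\eqref{eq:telescope} gives
$B_{ij}\subseteq T^{*}_{ij}\subseteq T^{(1)}_{ij}$.

By Theorem~\ref{thm:main} and its proof, subspace consensus on $\V$ is
thus equivalent to $B_{ij}\perp\V$ for all edges. As $\G$ is connected,
$\G_{k}$ is disconnected exactly when the ends of some edge of $\G$ lie
in different components of $\G_{k}$.
\end{proof}

\begin{rem}
In Theorem~\ref{thm:main}, Assumption~\ref{as:basis} was used only for
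$1\Longrightarrow3$. The implication $2\Longrightarrow3$ also holds
without it, as is known from \cite[Theorem~4]{pan}. Indeed,
\eqref{eq:iteration} for large $l$ places each $T^{*}_{ij}$ in the sum
of the $T^{*}_{uv}$ along the path from $i$ to $j$ in a $\V$-spanning
tree, and this sum is orthogonal to $\V$.
\end{rem}

The displayed statement of \cite[Theorem~5]{pan} does not repeat
Assumption~\ref{as:basis}, although its proof uses it. The following
example shows that the theorem has to be read with the assumption.

\begin{example}\label{ex:k4}
Let $d=2$ and let $\G$ be the complete graph on four nodes. Take as
weights the orthogonal projections whose null spaces are spanned by the
following vectors:
\[
\begin{array}{lll}
A_{12}:\ \be_{1}, & A_{13}:\ \be_{2}, & A_{23}:\ \be_{1}-\be_{2},\\
A_{14}:\ \be_{1}+\be_{2}, & A_{24}:\ \be_{1}+2\be_{2}, &
A_{34}:\ \be_{1}+3\be_{2}.
\end{array}
\]
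These six lines are distinct, so the null spaces along any path with at
least two edges sum to $\R^{2}$. The iteration \eqref{eq:iteration}
therefore changes nothing, and $\G^{*}$ has no positive definite edge.

Now let $\bx$ be an equilibrium, translated so that $\bx_{1}=\bzero$.
The edges $(1,2)$, $(1,3)$, $(2,3)$ force $\bx_{2}=a\be_{1}$ and
$\bx_{3}=a\be_{2}$ for some $a\in\R$. The edges $(1,4)$, $(2,4)$ then
force $\bx_{4}=2a(\be_{1}+\be_{2})$. Finally,
$\bx_{4}-\bx_{3}=a(2\be_{1}+\be_{2})$ must be a multiple of
$\be_{1}+3\be_{2}$, so $a=0$. By Lemma~\ref{lem:eq} the network achieves
consensus. Thus, for $\V=\R^{2}$, statement 1 of Theorem~\ref{thm:main}
holds while statements 2 and 3 fail.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

When the null spaces of the weights have a common basis, the spanning
tree criterion of \cite{pan} follows from two observations. Equilibrium
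differences add along paths, and a basis vector that is annihilated
somewhere on every path between two agents can be placed across a cut
between them. In this setting the graphs $\G_{1},\ldots,\G_{m}$
determine both the limiting constraint network and the subspaces on
which consensus is achieved. For general positive semi-definite weights
the criterion remains sufficient, but Example~\ref{ex:k4} shows that it
is not necessary.

\end{document}
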